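# The Density Spectrum of the Special-Structure RLT: Lower Bounds for Random Set Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchy **RLT1** of Driscoll (1995) tightens a set packing problem by multiplying its rows together. Its first level solved every random instance on which it was tested, and its advantage over the Sherali–Adams hierarchy **RLT0** was conjectured to depend on the density of the matrix. We analyze this experiment asymptotically for $m\times n$ matrices with independent entries of density $p$, where $m=O(n)$ and $mp/\ln n\to\infty$.

Let $\sigma=1+\ln n/(mp^2)$, and suppose that $\sigma\le p^2n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. This holds at all such densities when $m\le n^{1/4}$. Then, with high probability, the linear programming value is asymptotic to $1/p$, the integer optimum is $\Theta(\sigma)$, and the value of every level $d$ of **RLT1** is

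$$\Theta\big(\sigma+\min\{1/p,\ \sigma/(pd)\}\big).$$

For fixed levels and $p\to0$, the condition on $\sigma$ is not needed. In that case the ratio of the level-$d$ value to the linear programming value follows an explicit staircase in the density, apart from its jump points. Level one either gains nothing asymptotically or halves the bound.

## 1. Introduction

A hierarchy of relaxations is useful in practice only if its low levels are strong. Worst-case examples need not settle whether they are, since typical instances may be much easier. Computational tests need not settle it either, since the relaxations can be solved only for small problems.

The set packing experiments of Driscoll (1995, Chapter 5) illustrate the difficulty. The matrices were generated with independent entries, at densities from 5% to 95%, and had at most 55 rows and 45 columns. Level one of **RLT1** attained the integer optimum every time, whereas level one of **RLT0** left gaps as large as 31.8%. Driscoll conjectured that the two methods behave alike at extreme densities and separate in between. He associated the separation with the cancellation of all product variables. We ask how much of this behavior persists for large instances, and how much can be recovered by raising the level.

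### 1.1. Research scope and contributions

Throughout, $m=O(n)$ and $mp/\ln n\to\infty$, and all statements hold with high probability. We use unit costs, and treat random costs in Remark 3.

Our main result determines the value of **RLT1** at every level, up to a constant factor, provided that $\sigma\le p^2n^{1-\varepsilon}$.

| Level $d$ | Value of **RLT1** |
|---|---|
| $d=o(\sigma)$ | $(1-o(1))$ times the linear programming value |
| $\sigma\le d\le 1/p$ | $\Theta(\sigma/(pd))$ |
| $d\ge 1/p$ | within a constant factor of the integer optimum |
| $d\ge 2\ln n/p$ | the integer optimum |

Under the same assumption, **RLT0** has gained nothing asymptotically at the level where **RLT1** reaches the convex hull. The advantage of **RLT1** is therefore large. However, a bounded integrality ratio requires a level of order $1/p$, which can be polynomial in the problem size.

Our second result concerns a fixed level $d$ and includes sparse square matrices. Suppose that $p\to0$ and $mp^2/\ln(np)\to\kappa$. The ratio of the level-$d$ value to the linear programming value tends to 1 for $\kappa<1/d$. It then drops by $1/(d+1)$ as $\kappa$ passes each of the points $1/d,\ldots,1/2,1$.

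### 1.2. Historical perspective

Sherali and Adams (1990) introduced **RLT0**, and Lovász and Schrijver (1991) considered products of pairs of constraints. Driscoll (1995) and Sherali, Adams and Driscoll (1998) developed **RLT1** and proved that it dominates **RLT0**. For **RLT0**, Mathieu and Sinclair (2009) determined the gap for matchings in complete graphs. Chan and Lau (2012) constructed set packing instances of fixed column size whose gap survives linearly many levels.

Work on random instances has largely addressed graphs. Feige and Krauthgamer (2003) found the probable value of the Lovász–Schrijver semidefinite relaxations for independent sets. Charikar, Makarychev and Makarychev (2009) obtained **RLT0** gaps at polynomial levels from sparse random graphs. Chlamtáč and Manurangsi (2018) reached nearly logarithmic levels for dense subgraph problems on graphs of polynomial degree. Jones et al. (2021) proved sum-of-squares bounds for independent sets in sparse random graphs, with a loss that is polynomial in the level.

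These results do not cover the present problem. Its intersection graph is a union of large cliques, and a single row factor involves about $np$ variables. We know of no earlier asymptotic analysis of **RLT1** on random matrices.

Our construction draws on three earlier ideas. Weighting solutions by the likelihood ratio of a planted model is the pseudo-calibration principle of Barak et al. (2019), applied to linear programs by Brown-Cohen and Raghavendra (2020). Evaluating a probabilistic formula outside its natural range follows Grigoriev (2001). The error analysis uses the decomposition of Hoeffding (1961). The additional ingredient here is to truncate the planted solution by a binomial law whose success parameter may exceed one. This preserves the packing equations exactly and reduces the main term to a short recurrence.

### 1.3. Organization of paper

Section 2 restates **RLT1** in terms of signed weights on packings and collects the elementary bounds. Section 3 treats growing levels, and Section 4 treats fixed levels. Section 5 gives conclusions and open cases.

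## 2. RLT1 for Set Packing Problems

Let $N=\{1,\ldots,n\}$, and consider

$$\text{(SP)}\qquad \text{Maximize }\Big\{\sum_{j\in N}x_j:\ x(N_i)\le1\ \ \forall\, i=1,\ldots,m,\ \ x\text{ binary}\Big\},$$

where $x(N_i)=\sum_{j\in N_i}x_j$. We identify column $j$ with the set $C_j=\{i:j\in N_i\}$, assumed nonempty. A *packing* is a set $P\subseteq N$ whose columns are pairwise disjoint. For a set $R$ of rows, let $U(R)=\bigcup_{i\in R}N_i$. We say that $P$ *avoids* $R$ if $P\cap U(R)=\emptyset$.

For a level $d\ge1$, we always write $\ell=d+1$. The level-$d$ relaxation of **RLT1** is generated as follows.

(a) **Reformulation.** Form all products of $\ell$ factors chosen, with repetition, from the $x_j$ and the $1-x(N_i)$. Require each product to be nonnegative, and apply $x_j^2=x_j$.

(b) **Linearization.** Replace each monomial $x_J=\prod_{j\in J}x_j$ by a variable $w_J$, where $w_\emptyset=1$ and $w_{\{j\}}=x_j$. This operation is denoted by $\{\cdot\}_L$.

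Let $v_d$ be the optimal value of this relaxation. Let $v_d^0$ be that of **RLT0**, which multiplies each constraint by $d$ bound factors $x_j$ or $1-x_j$. As usual, $v(LP)$ and $v(IP)$ are the linear programming and integer values.

### 2.1. Signed weights on packings

For a real function $\mu$ on the packings, possibly taking negative values, define

$$\mu(I,R)=\sum\{\mu(P):\ P\supseteq I,\ P\text{ avoids }R\}.$$

Call $\mu$ *admissible* at level $d$ if $\mu(\emptyset,\emptyset)=1$ and $\mu(I,R)\ge0$ whenever $|I|+|R|\le\ell$.

**Proposition 1.** The feasible solutions at level $d$ are precisely those given by $w_J=\mu(J,\emptyset)$ for an admissible $\mu$. If $\mu$ is admissible and $|R|\le\ell$, then the weights it induces on $P\cap U(R)$ form a probability distribution.

**Proof.** On packings, every factor equals 0 or 1. A product of $\ell$ factors is therefore the indicator of an event "$P\supseteq I$ and $P$ avoids $R$" with $|I|+|R|\le\ell$. Under $w_J=\mu(J,\emptyset)$, its linearization equals $\mu(I,R)$. Hence an admissible $\mu$ gives a feasible solution.

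Conversely, let $w$ be feasible. Since $1=(1-x(N_1))+\sum_{j\in N_1}x_j$, products of fewer than $\ell$ factors also have nonnegative linearizations. If $|J|\le\ell$ and $J$ contains distinct $j,j'\in N_i$, then

$$0\le\{x_{J-j'}(1-x(N_i))\}_L=-\sum_{h\in N_i-j}w_{(J-j')\cup\{h\}}\le-w_J,$$

so that $w_J=0$. Set $w_J=0$ for $|J|>\ell$, and define $\mu(P)=\sum_{J\supseteq P}(-1)^{|J-P|}w_J$. This function vanishes outside the packings, and $\mu(J,\emptyset)=w_J$ by Möbius inversion. It is admissible by the first paragraph.

Finally, let $I\subseteq U(R)$ be a packing, and let $R'$ consist of the rows of $R$ not covered by $I$. The event $P\cap U(R)=I$ has weight $\mu(I,R')$. This is nonnegative because $|I|+|R'|\le|R|$. ∎

**Proposition 2.** Let $k_{\min}=\min_j|C_j|$ and $K_{\max}=\max_i|N_i|$. Then

$$\frac{n}{\max_{|R|\le\ell}|U(R)|}\le v_d\le\frac{v(IP)}{1-(1-k_{\min}/m)^\ell}\le v(IP)\Big(1+\frac{m}{\ell k_{\min}}\Big), \tag{1}$$

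and $v_d^0\ge n/(K_{\max}+d)$. If $U(R)=N$ for some $R$ with $|R|\le\ell$, then level $d$ of **RLT1** yields the convex hull.

**Proof.** For the lower bounds, we use the familiar solution for complete graphs (see Laurent (2003)). Give each singleton the weight $z\ge0$, and give the empty packing the weight $1-nz$. Any product containing a factor $x_j$ then has nonnegative value. The other products have value $1-z|U(R)|$ for **RLT1**, and at least $1-z(K_{\max}+d)$ for **RLT0**.

For the upper bound, Proposition 1 gives $x(U(R))\le v(IP)$ whenever $|R|\le\ell$. Average this inequality over $\ell$ rows drawn independently and uniformly. The last inequality in (1) follows from $(1-y)^\ell\le1/(1+\ell y)$. If $U(R)=N$, then Proposition 1 shows that $\mu$ itself is a probability distribution. ∎

### 2.2. The random model

From now on, each entry of the matrix equals 1 independently with probability $p$. Both $m$ and $p$ may depend on $n$, subject to

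$$m=O(n),\qquad mp/\ln n\to\infty. \tag{2}$$

Write $q=mp^2$ and $\sigma=1+(\ln n)/q$, and note that $\sigma p=p+o(1)$. The abbreviation w.h.p. means with probability tending to 1 as $n\to\infty$.

**Proposition 3.** Under (2), the following hold w.h.p.

(i) All columns have size $(1+o(1))mp$, and all rows have size $(1+o(1))np$.

(ii) $v(LP)=(1+o(1))/p$ and $v(IP)\le3\sigma$.

(iii) The first $\lceil2\ln n/p\rceil$ rows cover $N$.

**Proof.** Chernoff's bound gives (i), with relative error at most $\eta=(\ln n/(mp))^{1/3}$. The value of $v(LP)$ then follows from $n/K_{\max}\le v(LP)\le m/k_{\min}$.

Let $s=2+\lfloor3\ln n/q\rfloor$, so that $(s-2)p\to0$. A row meets at least two of $s$ given columns with probability at least $\binom s2p^2(1-p)^{s-2}$. The expected number of packings of size $s$ is thus at most

$$n^s\exp\Big(-(1-o(1))\,q\binom s2\Big)\le n^{-s(1/2-o(1))}\to0.$$

This proves (ii). For (iii), the expected number of uncovered columns is at most $1/n$. ∎

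**Remark 1 (Padding).** When $p\to0$, lower bounds on $v_d$ may be proved in a simpler model. Generate each column as an initial segment, of binomial length, of a random ordering of the rows. Let $k=\lceil(1+\eta)mp\rceil$, and let the *padded* column consist of the first $k$ rows of that ordering. The padded columns are independent uniform $k$-sets, and w.h.p. they contain the original columns. If $N_i'$ is the padded row, then

$$1-x(N_i)=(1-x(N_i'))+x(N_i'-N_i).$$

Each original factor is thus a sum of padded factors. Consequently, every level-$d$ solution of the padded problem is feasible for the original relaxation. ■

## 3. The Gap at Growing Levels

In this section, we show that the upper bound supplied by Propositions 2 and 3 has the correct order. Define

$$f(d)=\min\{1/p,\ \sigma/(pd)\}.$$

Fix $\varepsilon\in(0,1)$. We consider the levels satisfying

$$1\le d\le1/p\qquad\text{and}\qquad d\,f(d)^2\le n^{1-\varepsilon}. \tag{3}$$

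All $o(1)$ terms in this section are uniform over these levels. We write $(y)_r=y(y-1)\cdots(y-r+1)$.

### 3.1. Constructing the solution

Fix $\gamma\in[1/2,1)$, and put $T=\lfloor\varepsilon\ln n/(5q)\rfloor$. Assume for now that $T\ge1$. Then $Tp\to0$ by (2). In particular $p\to0$, and we work in the padded model. Define

$$u=m-Tk-\ell,\qquad \pi=\frac{u}{k\,\big(T/\gamma+\ell/(1-\gamma)\big)},\qquad \beta=\frac{k\pi\ell}{1-\gamma}.$$

We have $u=(1-o(1))m$, and

$$u-k\pi T/\gamma=\beta,\qquad 1-k\pi\ell/\beta=\gamma. \tag{4}$$

The probability that $s\le T$ given columns form a packing avoiding $r\le\ell$ given rows is

$$\theta(s,r)=\prod_{i=0}^{s-1}\frac{\binom{m-r-ik}{k}}{\binom mk}=\theta(s,0)\,\frac{(m-sk)_r}{(m)_r}. \tag{5}$$

The second equality holds because, given that the columns are disjoint, their union is a uniform set of $sk$ rows.

Let $B_b(s)=\binom bs\pi^s(1-\pi)^{b-s}$. Assign to each packing $P$ of size $s\le T$ the weight

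$$\mu(P)=\frac{B_T(s)}{\binom ns\,\theta(s,0)}, \tag{6}$$

and assign zero to larger packings. The denominator is the expected number of packings of size $s$.

Formally, (6) describes $T$ trials, each of which selects a column with probability $\pi$. We allow $\pi$ to be far greater than 1. The objective value, which will be about $T\pi$, can then greatly exceed the size of every packing used.

### 3.2. Verifying feasibility

We first treat the main term of $\mu(I,R)$, and then its random fluctuation. For nonnegative integers $a,b,r$ with $a+b\le T$ and $r\le\ell$, define

$$M(a,b,r)=\sum_{s=0}^bB_b(s)\,\big(m-(a+s)k\big)_r.$$

**Proposition 4.** All the numbers $M(a,b,r)$ are positive. Moreover,

$$M(a,b,r)\ge\beta\,M(a,b,r-1)\quad\text{if }r\ge1, \tag{7}$$

$$M(a,b,r)\ge\gamma\,M(a+1,b-1,r)\quad\text{if }b\ge1. \tag{8}$$

**Proof.** We use induction on $r$. For $r=0$, all the numbers equal 1. Let $r\ge1$. Splitting off the last factor of the falling factorial, and using $sB_b(s)=b\pi B_{b-1}(s-1)$, gives

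$$M(a,b,r)=(m-ak-r+1)\,M(a,b,r-1)-k\pi b\,M(a+1,b-1,r-1),$$

where the last term is absent if $b=0$. By (8) for $r-1$, the right-hand side is at least $(u-k\pi T/\gamma)M(a,b,r-1)$. By (4), this proves (7) and positivity for $r$.

Now let $b\ge1$, and put $Q=M(a,b-1,r)$ and $Q'=M(a+1,b-1,r)$. Vandermonde's identity gives

$$Q=\sum_{h=0}^r\binom rh(k)_h\,M(a+1,b-1,r-h).$$

Positivity and (7) imply that $Q'\le Q\le(1+k/\beta)^rQ'$. Hence $Q-Q'\le(k\ell/\beta)Q$. Pascal's rule and (4) now yield

$$M(a,b,r)=Q-\pi(Q-Q')\ge\gamma Q\ge\gamma Q'.$$

This is (8), and the proof is complete. ∎

For the fluctuation, we use the following inequality of Rio (2009, Theorem 2.1). If $t\ge2$ and $X_1,X_2,\ldots$ is a finite martingale difference sequence in $L^t$, then

$$\Big\|\sum_iX_i\Big\|_t^2\le(t-1)\sum_i\|X_i\|_t^2. \tag{9}$$

**Proposition 5.** W.h.p., the following holds simultaneously for all levels satisfying (3). If $I$ is a packing of size $a\le T$ that avoids a set $R$ of $r$ rows, and $a+r\le\ell$, then

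$$\mu(I,R)=(1+o(1))\,\frac{(T)_a\,\pi^a}{(n)_a\,(m)_r\,\theta(a,r)}\;M(a,T-a,r),$$

uniformly in $I$ and $R$.

**Proof.** Fix $d$, $I$ and $R$, and let $b=T-a$. Condition on the columns of $I$, assuming that they form a packing avoiding $R$. For $J\subseteq N-I$ with $|J|\le b$, let

$$\phi(J)=\begin{cases}\theta(a,r)/\theta(a+|J|,r)&\text{if }I\cup J\text{ is a packing avoiding }R,\\0&\text{otherwise,}\end{cases}$$

and let

$$\psi(J)=\sum_{J'\subseteq J}(-1)^{|J-J'|}\phi(J').$$

Denote by $H_h$ the average of $\psi$ over the $h$-subsets of $N-I$, so that $H_0=1$. Since $\phi(J)=\sum_{J'\subseteq J}\psi(J')$, the number of packings of size $a+s$ that contain $I$ and avoid $R$ is

$$\binom{n-a}{s}\frac{\theta(a+s,r)}{\theta(a,r)}\sum_{h=0}^s\binom shH_h.$$

Multiply this count by the weight (6), and sum over $s$. Using (5) and the identities

$$B_T(a+s)\frac{\binom{n-a}s}{\binom n{a+s}}=\frac{(T)_a\pi^a}{(n)_a}B_b(s),\qquad\binom shB_b(s)=\binom bh\pi^hB_{b-h}(s-h),$$

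we obtain

$$\mu(I,R)=\frac{(T)_a\,\pi^a}{(n)_a(m)_r\,\theta(a,r)}\sum_{h=0}^b\binom bh\pi^hH_h\,M(a+h,b-h,r).$$

The term $h=0$ is the asserted main term. By Proposition 4, we have $0<M(a+h,b-h,r)\le\gamma^{-h}M(a,b,r)$. The relative error is therefore at most

$$E=\sum_{h=1}^b\frac{(T\pi/\gamma)^h}{h!}\,|H_h|.$$

To estimate $E$, we first bound $\psi$. For large $n$, each factor of the product in (5) is at least

$$\Big(1-\frac{\ell+Tk}{m-k}\Big)^k\ge\frac1G,\qquad\text{where }G=\exp\Big(\frac{2(\ell+Tk)k}{m}\Big)\le n^{2\varepsilon/5+o(1)}.$$

Here we used $\ell\le2/p$ and the definition of $T$. It follows that $\phi(J)\le G^{|J|}$ and $|\psi(J)|\le(2G)^{|J|}$.

Next, let $j\in J$. By (5), averaging $\phi(J)$ over column $j$ alone gives $\phi(J-j)$. Hence averaging $\psi(J)$ over column $j$ alone gives zero.

Fix $h\ge1$. For $|J_0|\le h$, let $X(J_0)$ be the sum of $\psi(J)$ over those $h$-subsets $J$ of $N-I$ whose $|J_0|$ largest elements form $J_0$. If $|J_0|<h$, then

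$$X(J_0)=\sum_{j<\min J_0}X(J_0\cup\{j\}),$$

where $j$ ranges over $N-I$ and $\min\emptyset=\infty$. Expose the columns of $J_0$ first, and then the others in increasing order. The terms of this sum are then martingale differences. Applying (9) $h$ times gives

$$\|X(\emptyset)\|_t^2\le t^h\binom{n-a}h(2G)^{2h}.$$

Since $T=o(n)$, we have $\binom{n-a}{h}\ge(n/2)^h/h!$, and so

$$\|H_h\|_t\le\big(2G\sqrt{2t/n}\big)^h\sqrt{h!}.$$

Take $t=3\ell\ln n$, and put $\lambda=2G\sqrt{2t/n}\;T\pi/\gamma$. Because $\gamma\ge1/2$, $u/k\le1/p$ and $T\le\sigma$,

$$\frac{T\pi}{\gamma}\le\frac1{p(1+\ell/T)}\le f(d).$$

Condition (3) therefore gives

$$\lambda\le2G\sqrt{12\ln n}\,\sqrt{d\,f(d)^2/n}\le n^{-\varepsilon/10+o(1)}.$$

Thus $\|E\|_t\le\sum_{h\ge1}\lambda^h\le2\lambda$. By Markov's inequality, $E>2e\lambda$ with probability at most $e^{-t}=n^{-3\ell}$. There are at most $(n+m+1)^\ell\le n^{2\ell}$ pairs $(I,R)$ at level $d$. The total failure probability is at most $\sum_{\ell\ge2}n^{-\ell}\to0$, and this completes the proof. ∎

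### 3.3. Trading the level against the gap

**Theorem 1 (Value at growing levels).** Assume (2), and fix $\varepsilon\in(0,1)$. There is a constant $c=c(\varepsilon)>0$ such that, w.h.p., every level satisfying (3) has

$$c\,f(d)\le v_d\le7f(d).$$

If $d=d(n)$ satisfies (3) and $d=o(\sigma)$, then $v_d=(1-o(1))\,v(LP)$ w.h.p.

**Proof.** By Propositions 2 and 3, we have $v_d\le(6+o(1))\sigma/(pd)$ for $d\le1/p$. Together with $v_d\le v(LP)$, this gives the upper bound.

If $T=0$, then $\sigma<1+5/\varepsilon$. In this case, (1) gives $v_d\ge(1-o(1))/(p\ell)\ge c\,f(d)$.

Suppose that $T\ge1$, and let $|I|+|R|\le\ell$. Then $\mu(I,R)=0$ unless $I$ is a packing of size at most $T$ that avoids $R$. In that remaining case, $\mu(I,R)>0$ by Propositions 4 and 5. Proposition 5 also gives

$$\mu(\emptyset,\emptyset)=1+o(1),\qquad\mu(\{j\},\emptyset)=(1+o(1))\,T\pi/n.$$

Hence $\mu/\mu(\emptyset,\emptyset)$ is admissible for the padded problem. By Proposition 1 and Remark 1,

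$$v_d\ge(1-o(1))\,T\pi=\frac{1-o(1)}{p}\Big(\frac1\gamma+\frac{\ell}{(1-\gamma)T}\Big)^{-1}. \tag{10}$$

Since $\sigma\le(1+10/\varepsilon)T$, the choice $\gamma=1/2$ yields $v_d\ge c\,f(d)$.

If $d=o(\sigma)$, then $T\to\infty$ and $\ell/T\to0$. In this case, (10) gives $v_d\ge(\gamma-o(1))/p$ for every fixed $\gamma\in[1/2,1)$. ∎

**Corollary 1 (All levels).** Assume (2), and suppose that $\sigma\le p^2n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Then, w.h.p., $v(IP)=\Theta(\sigma)$ and

$$v_d=\Theta\big(\sigma+f(d)\big)\qquad\forall\,d\ge1,$$

with constants depending only on $\varepsilon$. At level $d=\lceil2\ln n/p\rceil$, **RLT1** yields the convex hull, whereas $v_d^0=(1-o(1))\,v(LP)$.

**Proof.** For every $d$, we have $d\,f(d)^2\le\sigma/p^2$. Thus Theorem 1 applies to all $d\le1/p$, and for these levels $f(d)\ge\sigma/2$. For $d\ge\lfloor1/p\rfloor$, (1) gives

$$v(IP)\le v_d\le(2+o(1))\,v(IP).$$

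Taking $d=\lfloor1/p\rfloor$ shows that $v(IP)=\Omega(\sigma)$. Together with $v(IP)\le3\sigma$, this proves both formulas. The last assertion follows from Propositions 2 and 3, because $p^2n\ge n^\varepsilon$ implies that $\ln n/p=o(np)$. ∎

If $m\le n^{1/4}$, then (2) gives $\sigma/p^2\le2/p^3\le n^{3/4}$ for large $n$. Corollary 1 then covers every density permitted by (2).

**Example 1.** Let $n=m^4$ and $p=m^{-3/4}$. Then $v(LP)\sim m^{3/4}$ and $v(IP)=\Theta(\sqrt m\ln m)$. Levels $o(\sqrt m\ln m)$ of **RLT1** gain nothing asymptotically. A level of order $m^{3/4}$ is necessary and sufficient for a bounded integrality ratio. In contrast, **RLT0** gains nothing asymptotically at any level $o(m^{13/4})$. ■

**Remark 2.** Driscoll (1995, Chapter 3, Example 3) states that the level equal to the independence number of the intersection graph yields the convex hull. This is true for disjoint rows, but it fails for overlapping ones. Under the assumptions of Corollary 1 with $p\to0$, the level $d=v(IP)$ has value $\Theta(1/p)$. Its integrality ratio is unbounded, and has the same order as that of the linear programming relaxation. ■

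## 4. The Density Spectrum at Fixed Levels

We now fix $d$ and drop condition (3). In this setting, a simpler solution gives the exact constant.

**Theorem 2 (Density spectrum).** Assume (2), let $p\to0$, and fix $d\ge1$. Suppose that

$$\frac{mp^2}{\ln(np)}\to\kappa\in[0,\infty],\qquad\kappa\notin\{1,1/2,\ldots,1/d\}.$$

Let $g$ be the largest integer in $\{1,\ldots,d+1\}$ with $(g-1)\kappa<1$, taking $g=1$ if $\kappa=\infty$. Then, in probability,

$$\frac{v_d}{v(LP)}\to\frac g{d+1},\qquad\frac{v_d^0}{v(LP)}\to1,\qquad\frac{v(IP)}{v(LP)}\to0.$$

**Proof.** The last two limits follow from Propositions 2 and 3. We bound $v_d$ from both sides.

*Lower bound.* Work in the padded model. Put $K=nk/m$, $\theta_s=\theta(s,0)$ and $\rho_s=\theta_{s+1}/\theta_s$. For fixed $s$, (5) gives $\rho_s=\exp(-(1+o(1))sq)$.

We claim that $K\rho_s/\ln n\to\infty$ for $s<g$. When $q\le1$, this follows from (2). When $q>1$, we have $K=\Omega(\sqrt n)$, and the choice of $g$ makes $K\rho_s$ at least a fixed positive power of $K$.

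Condition on $s<g$ given columns that form a packing. The number of further columns that are disjoint from them and contain a given uncovered row is binomial, with mean $(1+o(1))K\rho_s$. For two given uncovered rows, the mean is $o(K\rho_s)$. There are only $n^{O(1)}$ choices of columns and rows. By Chernoff's bound, w.h.p. all these counts are respectively $(1+o(1))K\rho_s$ and $o(K\rho_s)$.

Now let $I$ be a packing of size $a$ that avoids a set $R$ of $r\le\ell$ rows. Add columns of $U(R)$ one at a time. The preceding estimates show that, for $a+s\le g$, the number of $s$-sets $J\subseteq U(R)$ for which $I\cup J$ is a packing is

$$\Big(\binom rs+o(1)\Big)K^s\,\frac{\theta_{a+s}}{\theta_a}. \tag{11}$$

Fix $\delta\in(0,1)$, and define a random set $Z\subseteq\{1,\ldots,\ell\}$ as follows. With probability $1-\delta$, it is a uniform $g$-subset. Otherwise, it is uniform among all subsets of size at most $g$. Let $z_s=\Pr(\{1,\ldots,s\}\subseteq Z)$. Set $w_J=z_s/(K^s\theta_s)$ for each packing $J$ of size $s\le g$, and set $w_J=0$ otherwise. Let $\mu$ be the Möbius inverse of $w$, as in Proposition 1.

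Suppose that $a\le g$ and $a+r\le\ell$. Inclusion–exclusion over $U(R)$ and (11) give

$$K^a\theta_a\,\mu(I,R)=\sum_{s=0}^r(-1)^s\binom rsz_{a+s}+o(1).$$

The sum is the probability that $Z$ contains $a$ specified elements and misses $r$ others, which is a positive constant. For all other pairs with $|I|+|R|\le\ell$, we have $\mu(I,R)=0$. Hence $\mu$ is admissible, and

$$v_d\ge\frac{nz_1}{K}\ge(1-\delta-o(1))\,\frac{g}{\ell p}.$$

*Upper bound.* Return to the original model. If $g=\ell$, then $v_d\le v(LP)$ suffices. Suppose that $g<\ell$. Then $g\kappa>1$, so that $q\to\infty$ and $np=\Omega(\sqrt n)$.

Condition on $g$ given disjoint columns, each of size at least $(1-\eta)mp$. The expected number of columns disjoint from all of them is at most

$$n\,e^{-(1-\eta)gq}\le(np)^{-c'}/p$$

for some constant $c'>0$. Fix $\delta>0$, and let $D=\lceil\delta/p\rceil$. The probability that there are at least $D$ such columns is at most $(e(np)^{-c'}/\delta)^D$. This is $o(n^{-g})$, because $D\to\infty$. Thus, w.h.p., every packing of size $g$ has fewer than $D$ one-column extensions.

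Let $w$ be feasible at level $d$, and put $W_s=\sum_{|J|=s}w_J$. For $|I|\le d$ and every row $i$, the constraint $\{x_I(1-x(N_i))\}_L\ge0$ implies that

$$\sum_{j\in N_i-I}w_{I\cup\{j\}}\le w_I.$$

Summing over the rows gives $W_{s+1}\le(m/k_{\min})W_s$ for $s\le d$, and hence $W_g\le(1+o(1))p^{-g}$. The same constraint gives $w_{I\cup\{j\}}\le w_I$. Since $w$ vanishes outside the packings, it follows that $W_{g+1}\le DW_g$.

Every integer $y\ge0$ satisfies $y\le g+\binom y{g+1}$. Applying this to the distribution in Proposition 1 yields, for $|R|\le\ell$,

$$x(U(R))\le g+\sum_{J\subseteq U(R),\ |J|=g+1}w_J.$$

Average over $\ell$ independent uniform rows. A given column lies in $U(R)$ with probability $(1+o(1))\ell p$. A given packing of size $g+1$ lies in $U(R)$ with probability at most $(1+o(1))(\ell p)^{g+1}$, since its columns must be met by distinct draws. Therefore

$$(1-o(1))\,\ell p\,v_d\le g+\ell^{g+1}\delta+o(1).$$

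Since $\delta$ is arbitrary in both bounds, this completes the proof. ∎

**Example 2.** Let $m=n$, $d=1$ and $p=\xi\sqrt{\ln n/n}$ for a constant $\xi>0$. Then $\kappa=2\xi^2$. Level one of **RLT1** gains nothing asymptotically if $\xi<1/\sqrt2$, and it halves the bound if $\xi>1/\sqrt2$.

The expected number of product variables that survive cancellation is $\binom n2(1-p^2)^n=n^{2-\xi^2+o(1)}$. This tends to infinity for every $\xi<\sqrt2$. Thus **RLT1** separates from **RLT0** at half the density at which the product variables disappear. ■

**Example 3.** Let $p\in(0,1)$ and $d$ be fixed, and assume (2). W.h.p. every two columns intersect, so that $v(IP)=1$. By Chernoff's bound, any $\ell$ distinct rows cover $(1+o(1))\,n(1-(1-p)^\ell)$ columns. The bounds in (1) then give

$$v_d\to\frac1{1-(1-p)^{d+1}}.$$

At density 50%, the limiting gaps are 100% for the linear program and for level one of **RLT0**, and $33\tfrac13$% for level one of **RLT1**. ■

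**Remark 3 (Random costs).** Suppose that, as in Driscoll's experiments, the costs are drawn independently from a fixed distribution on finitely many positive values. Let $c_{\max}$ be the largest value. Every upper bound above remains valid after multiplication by $c_{\max}$. Every lower bound can be applied to the $\Theta(n)$ columns of cost $c_{\max}$, with the other variables set to zero. Hence Corollary 1 and Theorem 2 continue to hold, with the constants in Corollary 1 also depending on the cost distribution. ■

## 5. Finale

### 5.1. Conclusions

The results support Driscoll's conjecture that density governs the advantage of **RLT1** over **RLT0**, and Theorem 2 locates the densities at which that advantage appears. The exactness of level one, on the other hand, does not persist for large instances. Under (2), every fixed level leaves a positive gap at fixed density. By (1) and Proposition 3, it leaves an unbounded integrality ratio when $p\to0$. Under the further assumption of Corollary 1, level $d$ is within a constant factor of the better of two elementary bounds: the linear program, and the average of the inequalities $x(U(R))\le v(IP)$.

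### 5.2. Future research directions

Three questions remain open.

First, condition (3) excludes many growing levels for sparse square matrices. It is used only to control the fluctuation in Proposition 5, and we do not know whether it can be removed.

Second, in the setting of Corollary 1, the level that yields the convex hull lies between $\Omega(1/p)$ and $O(\ln n/p)$. We have not closed this logarithmic gap.

Third, we have determined the value of **RLT0** only at levels $o(np)$. Its higher levels involve arbitrary sets of columns in place of the sets $U(R)$, and these are too numerous for the union bound used here.
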